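# Tracking Social Networks: Bursts of Triadic Closure Make Online Ising Model Selection Hard, Assuming Noisy 3XOR Is

Claude

*Autonomous unpublished manuscript*

## Abstract

Online graphical model selection asks for the current ties in a changing social network, given only the binary actions of its $p$ members. For a fixed Ising model of bounded degree, polynomial-time methods use the statistically optimal order of observations. We show that this agreement fails for changing networks, assuming that noisy 3XOR with $n^{1.4}$ equations is hard for polynomial-size circuits.

Our networks have one fixed positive coupling and degree at most a large constant. They change through rounds in which ties are dropped or formed between friends of friends. There is at most one round per $L$ observations on average, but rounds may come in bursts between observations. With unlimited computation, the long-run error is $O(p/L+1)$ edges per observation. Yet for all constants $L$ and $\varepsilon>0$, no polynomial-time method can guarantee to find even $\varepsilon p$ of the edges, even if it knows the initial graph.

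The proof shows, under the same assumption, that a suitable network can be relabeled pseudorandomly in $\delta\log p$ rounds for any fixed $\delta>0$. A truly random relabeling needs $\Omega(\log p)$ rounds.

## 1 Introduction

Voting records and communication logs show what the members of a group do, but not who influences whom. These relationships must be inferred, and they change while the data are being collected. Horn [1] proposed to follow them in real time by updating a sparse Ising model after each observation. That thesis bounds the regret in terms of the variation of the model. It also observes that an estimate can satisfy the bound while containing no edges. The underlying question is whether a fast method can keep up with the graph itself.

For a fixed network the answer is known. With bounded degree and fixed edge strength, order $\log p$ observations are necessary [2], and they suffice in polynomial time [3], [4]. For changing networks there are further regret bounds [5], and estimators for models that vary smoothly or remain constant over long segments [6], [7], [8]. These results do not say whether computation limits the speed at which a network can be followed.

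We show that it does, for one of the most familiar mechanisms of social change. In *triadic closure*, a new tie joins two people who already have a common acquaintance [9]. Consider networks that undergo at most one round of such changes per $L$ observations on average, with bursts allowed. We prove three results.

- **Pseudorandom rewiring (Theorem 1).** Assume that noisy 3XOR is hard. For every fixed $\delta>0$, a certain bounded-degree network can be relabeled in $\delta\log p$ rounds by a permutation that circuits of any prescribed polynomial size cannot distinguish from uniform.
- **Tracking is statistically possible (Theorem 2).** An exponential-time online estimator has long-run error $O(p/L+1)$ edges per observation. This benchmark is unconditional and uses a standard argument.
- **Tracking is computationally hard (Theorem 3).** Assume that noisy 3XOR is hard and that the degree bound is a sufficiently large constant. For all constants $L$ and $\varepsilon>0$, any polynomial-time method can be held to fewer than $\varepsilon p$ correct edges, although the network is connected and its initial state is known. Under subexponential hardness, this holds for $L$ up to $\log^{1/8}p$.

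Earlier hardness results for learning Markov random fields use hidden vertices [10] or interactions of high order [4]. Here every individual is observed, all interactions are pairwise and attractive, and the temperature may be arbitrarily high. To our knowledge, this is the first gap between statistical and efficient tracking for such models.

Section 2 describes the data and the hardness assumption. Section 3 constructs the pseudorandom rewiring, and section 4 applies it to graphical model selection. Section 5 discusses what remains open.

## 2 Social Networks in the Online Setting

The individuals form the set $[p]=\{0,\dots,p-1\}$, where $p$ is large. Graphs are identified with their edge sets. We write $\log$ for the base-two logarithm and set $g=\lceil\log p\rceil$.

Fix a degree bound $d$ and a coupling $\lambda>0$. At time $t$ we observe a co-occurrence $x_t\in\{-1,1\}^p$. Given the graphs, the observations are independent, and $x_t$ has law $\mathbb P_{G_t}$, where

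$$\mathbb P_G(x)=\frac1{Z_G}\exp\Big(\lambda\sum_{\{i,j\}\in G}x_ix_j\Big).$$

A *round* replaces $G$ by a graph $G'$ in which every edge joins two vertices at distance at most two in $G$. Both graphs must have maximum degree at most $d$. Thus a round may keep ties, drop ties and close triangles.

In a *trajectory* $G_0,G_1,\dots$, the graph $G_t$ is reached from $G_{t-1}$ by $r_t\ge0$ rounds. Its *variation* is $V_T=\sum_{t\le T}r_t$. It has *speed at most $1/L$* if $V_T\le T/L$ for all $T$. As in [1], only cumulative change is measured, so several rounds may separate two observations.

The *advantage* of a test between two distributions is the absolute difference of its acceptance probabilities. The distributions are *$(S,\epsilon)$-indistinguishable* if no circuit of size $S$ has advantage greater than $\epsilon$. Tests may use auxiliary randomness independent of their input, since its best value can be hardwired. In particular, replacing independent samples one at a time shows that $k$ samples increase the advantage by a factor of at most $k$. This is the usual *hybrid argument*.

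An instance of *noisy 3XOR* on $n$ variables consists of $\lceil n^{1.4}\rceil$ independent, uniform, ordered triples of distinct indices. Each triple $(i,j,k)$ comes with a bit $y$.

- In the *null* case, the bits are independent and uniform.
- In the *planted* case, $y=s_i+s_j+s_k+e$ over $\mathbb F_2$. Here $s$ is a uniform secret vector, and the errors $e$ are independent Bernoulli$(0.1)$ bits.

We call the problem *$S$-hard at $n$* if every circuit of size $S$ has advantage less than $1/2$ between these cases.

**Assumption 1.** For every constant $A$, noisy 3XOR is $n^A$-hard at all sufficiently large $n$.

**Assumption 2.** For some $\gamma>0$, noisy 3XOR is $2^{n^\gamma}$-hard at all sufficiently large $n$.

Assumptions of this kind, also called sparse learning parity with noise, go back to Feige [11] and Alekhnovich [12]. The density $n^{1.4}$ is used in [13]. Spectral methods at this density take time $\exp(\widetilde O(n^{0.2}))$ [14].

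## 3 Pseudorandom Rewiring

### 3.1 Outline of Approach

A graph has at most $2^{d^2p}$ successors in one round. A connected graph of degree at most $d$ has at most $pd^p$ automorphisms, and hence $2^{\Omega(p\log p)}$ labeled copies. Reaching a uniformly random copy therefore takes $\Omega(\log p)$ rounds. Counting bounds of this type were developed by Sleator, Tarjan and Thurston [15]. We will get below this bound with a relabeling that only appears random.

Permuting vertices inside blocks of size $2^\ell$ takes $O(\ell)$ rounds. Our main step turns three random permutations with block size about $2^{5\ell/8}$ into two pseudorandom permutations with block size $2^\ell$. Everything else in the step takes $O(\log\log p)$ rounds. The leading cost per permutation is therefore multiplied by

$$\frac32\cdot\frac58=\frac{15}{16},$$

and the step can be iterated.

The saving comes from noisy 3XOR. Two permutations describe a perfect matching of triples, and such a matching can hide a noisy linear relation among secret vertex labels. Once the vertices are sorted by label, almost all of its randomness lies in permutations of the much smaller label classes.

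Constants in this section are absolute unless a dependence is indicated.

### 3.2 Building Maps by Triadic Closure

A *map* is an injection $f$ from a subset of $[p]$ into $[p]$. The network *holds* $f$ if it contains the edge $\{i,f(i)\}$ whenever $f(i)\ne i$. Holding a map adds at most two to each degree. Inverses, restrictions and compatible unions of held maps are held. The composition of two held maps can be built in one round.

For $s\ge1$, a point $i$ in the domain of $f$ is an *$s$-break* unless $i-s$ is in the domain and $f(i)=f(i-s)+s$. An *$N$-block permutation* is a permutation of an interval $[kN]$ that preserves each of its $k$ consecutive blocks of length $N$.

We use two classical routing results.

- Pippenger [16] gives *superconcentrators* with $p$ inputs, $p$ outputs, size $O(p)$, bounded degree and depth $O(\log p)$. For every $r$, any $r$ inputs can be joined to any $r$ outputs, in some order, by vertex-disjoint paths.
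- By the Beneš construction [17], every permutation of $\{0,1\}^\ell$ is a product of $2\ell-1$ permutations that each change only one coordinate, in the order $0,1,\dots,\ell-1,\dots,1,0$. This gives a bounded-degree network with $q=2^\ell$ inputs, size $O(q\log q)$ and depth $O(\log q)$ that routes every permutation along vertex-disjoint paths.

**Lemma 1 (Inexpensive maps).** *There is a connected graph $H_p$ of bounded degree such that the following hold whenever the network contains $H_p$.*

*(a) For any $s\geq1$, a map with at most $b$ $s$-breaks can be built in $O((1+bg/p)\log g)$ rounds.*

*(b) Any $2^\ell$-block permutation can be built in $O(\ell)$ rounds.*

*Both constructions retain $H_p$ and all previously held maps, and raise degrees by $O(1)$.*

*Proof:* Choose a power of two $q\in[p/g,2p/g)$. Form a router from two superconcentrators and a Beneš network, which joins $q$ outputs of the first to $q$ inputs of the second. The router has size $O(p)$ and depth $O(g)$. It routes any map $f$ with at most $q$ domain points along vertex-disjoint paths: the superconcentrators collect the domain and range, and the Beneš network supplies the required order.

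Assign the router's nodes to $[p]$, with $O(1)$ nodes per individual, so that input $i$ and output $i$ are assigned to $i$. Let $H_p$ consist of the images of the router's edges, omitting loops, together with all edges $\{i,i+1\}$.

To build a map on at most $q$ points, take its routing paths and bypass every second node in each round. The paths stay disjoint in the router, so their images have bounded degree. After $O(\log g)$ rounds, each path is a single edge.

For (a), let $\tau_s$ be the partial shift $i\mapsto i+s$, and first suppose that it is held. The domain of $f$ splits into at most $b$ progressions of step $s$, on each of which $f$ is a translation. Cut these into at most $b+p/g$ pieces of length at most $g$. Build $f$ on the first point of every piece, using the router $O(1+bg/p)$ times.

Suppose $f$ is held on the first $2^k$ points of each piece. Conjugating by $\tau_{2^ks}$ and restricting gives $f$ on the next $2^k$ points, where these exist. Squaring the shift prepares the next step. Thus $O(\log g)$ further rounds complete $f$.

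The shift $\tau_1$ is held by $H_p$, so this proves (a) for $s=1$. Every other $\tau_s$ has at most one $1$-break and can be built first.

For (b), write the Beneš factorization as $\alpha^{-1}\beta$, where both $\alpha$ and $\beta$ change the coordinates in increasing order. A factor for coordinate $k$ is a union of restrictions of the identity and $\tau_{2^k}^{\pm1}$. Build $\alpha$ and $\beta$ one factor at a time, squaring the shift after each factor. Throughout, discard temporary maps once they have been used. ■

Call a map *cheap* if it has $O(p/g)$ $s$-breaks for some $s$. Cheap maps take $O(\log g)$ rounds. In particular, within that many rounds we can rearrange whole blocks of length at least $g$, or change $O(p/g)$ values of a held map.

### 3.3 Exchanging Small Permutations for Large Ones

A *packet of order $\ell$* is a tuple of $2g$ permutations of $[2^\ell]$. The next lemma constructs one packet. Its proof retains only the equations with a prescribed right-hand side, a familiar way to obtain planted hypergraphs (see [18]).

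**Lemma 2 (Three for two).** *There are constants $C_0,C_1$ with the following property. Let $C_0\log g\le\ell\le0.6\log p$, and set*

$$N=2^\ell,\qquad w=\lfloor3\ell/8\rfloor,\qquad N'=N/2^w.$$

*Suppose noisy 3XOR is $p^{C_1}S$-hard at $3N$, where $S\ge1$.*

*Then there is a random function $F$, each realization of which has a circuit of size $p^{C_1}$. Its input consists of $N'$-block permutations $\phi_{c,a}$ of $[N]$, for $c\in[g]$ and $a\in\{1,2,3\}$. Its output is a packet of order $\ell$. Together with $F$ are drawn permutations $K_1,K_2,K_3$ and $\rho_{c,2},\rho_{c,3}$ of $[N]$, and a number $D\le14gN$ with $\mathbb ED\le28N$, such that:*

*(a) The maps $\rho_{c,a}$ have at most $D$ $1$-breaks in total. For every input, the output differs in at most $D$ values from the packet*

$$\big(K_a^{-1}\,\phi_{c,a}\,\rho_{c,a}\,\phi_{c,1}^{-1}\,K_1\big)_{c\in[g],\ a\in\{2,3\}}.\tag{1}$$

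*(b) For a uniform input independent of $F$, the output is $(S,1/g)$-indistinguishable from a uniform packet.*

*Proof:* Put $m=54g^3N2^w$.

**Step 1: equations with vector labels.** We first show that tests on $gm$ equations have advantage at most $g^{-2}$. For large $C_0$,

$$4g^4\cdot gm\le216g^8N^{11/8}\le(3N)^{1.4}.$$

An instance therefore contains $4g^4$ disjoint batches of $gm$ equations. In each batch, add a fresh uniform vector to the secret by adjusting the right-hand sides. In both the null and the planted case, the batches are now independent instances.

If a test had advantage greater than $g^{-2}$ on one batch, we could average its answers over the batches and threshold at the midpoint of its two acceptance probabilities. By Chebyshev's inequality, each error probability would be at most $1/4$. This contradicts hardness.

Now give each variable an independent uniform *label* in $\mathbb F_2^w$. Give each triple the right-hand side $y=s_i+s_j+s_k+e$, where $e$ has independent Bernoulli$(0.1)$ coordinates. Replacing the $w$ coordinates one at a time shows that $gm$ such equations can be distinguished from equations with uniform $y$ with advantage at most $wg^{-2}\le1/g$.

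These reductions, and the procedure below, increase circuit size by a fixed polynomial factor in $p$. We choose $C_1$ to cover it.

**Step 2: matchings.** Split the variables into three parts, each identified with $[N]$. Use $m$ fresh equations to make each of $g$ *layers*, as follows. Scan the equations in order, and accept a triple if

- its $a$th variable belongs to part $a$, for $a=1,2,3$;
- it is disjoint from the triples already accepted in this layer;
- its right-hand side is zero.

Complete the accepted triples uniformly at random to a perfect matching of the three parts. This matching has the form $\{(i,\sigma_2(i),\sigma_3(i)):i\in[N]\}$ for two permutations $\sigma_2,\sigma_3$. The $g$ layers therefore form a packet.

In the null case, the layers are independent, and their laws are invariant under all permutations within the parts. The packet is exactly uniform. By Step 1, the planted packet is $(S,1/g)$-indistinguishable from it.

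**Step 3: a planted layer has few types.** The *type* of a triple is its ordered list of labels.

In the null case, while more than $N/g$ variables remain unused in each part, the next equation is accepted with probability at least $2^{-w}/(27g^3)$. A binomial variable with $m$ trials and this success probability has mean $2N$. By a Chernoff bound, with probability at least $1-ge^{-N/4}\ge1-1/g$, every layer needs at most $N/g$ completion triples.

This event can be tested from the equations. By Step 1, it has probability at least $1-2/g$ in the planted case. A planted layer thus has at most $3N/g$ completion triples in expectation.

The labels of an accepted triple sum to its error $e$. Call $e$ *heavy* if it has more than $w/8$ ones. Hoeffding's inequality bounds the probability of this by $\exp(-w/800)$. For each equation, the sum of its labels is uniform and independent of $e$. Hence the expected number of accepted triples with heavy error in a layer is at most

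$$m2^{-w}\exp(-w/800)\le N/g,$$

provided $C_0$ is large.

There are at most $2^{0.55w}$ errors that are not heavy. The other accepted triples therefore have at most

$$2^{2.55w}\le N^{0.96}\le N/g$$

types. Altogether, a planted layer has at most $5N/g$ distinct types in expectation.

**Step 4: sorting.** In each part, divide the positions $[N]$ into $2^w$ blocks of length $N'$, one for each label $z$. If $n_z$ variables in that part have label $z$, call the first $\min(n_z,N')$ positions of block $z$ its *core*.

Let $K_a$ send the variables of part $a$ bijectively to positions, filling each core with variables of the corresponding label. Choose $K_a$ as a function of the labels alone. Let $u$ be the number of positions outside the cores, over all three parts. Each $n_z$ has mean $N'$ and variance at most $N'$, so

$$\mathbb Eu\le3\cdot2^w\sqrt{N'}\le3N/g.$$

Express each layer in these positions. Let $\mathcal H$ be the group that permutes each core in each part and fixes all other positions. Its elements preserve labels. Conditional on the labels, the layers are therefore independent and have $\mathcal H$-invariant laws.

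Call a triple *regular* if all three of its positions lie in cores. At most $u$ triples in a layer are irregular. List the regular triples so that equal types are consecutive. Within each core, move the positions of regular triples to the front, in the order of this list. This operation is an element of $\mathcal H$.

Write the sorted layer $c$ as $\{(i,\rho_{c,2}(i),\rho_{c,3}(i))\}$. Its regular triples of any one type occupy an interval in each part, in the same order. The number of $1$-breaks of each $\rho_{c,a}$ is therefore at most $u$ plus the number of types. Its expectation is at most $8N/g$.

**Step 5: restoring the randomness.** Given $\phi_{c,a}$, define $\psi_{c,a}$ as follows. It fixes positions outside the cores. It sends a core position to the next core position on its cycle under $\phi_{c,a}$. Define

$$F(\phi)=\big(K_a^{-1}\,\psi_{c,a}\,\rho_{c,a}\,\psi_{c,1}^{-1}\,K_1\big)_{c\in[g],\ a\in\{2,3\}}.$$

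Deleting specified points from the cycles of a uniform permutation leaves a uniform permutation of the other points. For uniform input, the triples $(\psi_{c,1},\psi_{c,2},\psi_{c,3})$ are thus independent uniform elements of $\mathcal H$.

Sorting a layer and then applying an independent uniform element of $\mathcal H$ is the same as applying a uniform element to the original layer. By invariance, $F(\phi)$ has exactly the law of the planted packet. This proves (b).

For any input, $\psi_{c,a}(i)=\phi_{c,a}(i)$ whenever both $i$ and $\phi_{c,a}(i)$ lie in cores. Replacing $\psi$ by $\phi$ therefore changes at most $4u$ output values per layer. Let $D$ be $4gu$ plus the total number of $1$-breaks of the $\rho_{c,a}$. Then (a) holds, $D\le12gN+2gN$, and $\mathbb ED\le12N+16N$. ■

The permutations $K_a$ may be arbitrary. What makes them affordable is that all $g$ layers share them.

### 3.4 Removing the Remaining Bias

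We will use many packets, so advantage $1/g$ is too large for a hybrid argument. We can, however, afford to replace a small fraction of the packets outright. The following known principle makes that sufficient. It is a form of the hardcore lemma of Maurer and Tessaro [19], and we include its minimax proof, in the style of [20].

**Lemma 3 (Correction).** *Let $X,U$ be distributions on $\Omega\subseteq\{0,1\}^k$, and let $0<\nu,\epsilon<1$. Suppose they are $(CSk/\nu^2,\epsilon)$-indistinguishable, where $C$ is a sufficiently large constant. Then some distribution $X'$ on $\Omega$, within total variation distance $\epsilon$ of $X$, is $(S,\nu)$-indistinguishable from $U$.*

*Proof:* Suppose not. By the minimax theorem, some convex combination $f$ of circuits of size $S$ and their complements satisfies $\mathbb E_{X'}f-\mathbb E_Uf\ge\nu$ for every $X'$ within distance $\epsilon$ of $X$.

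Sampling $O(k/\nu^2)$ of these circuits gives an average $\bar f$ within $\nu/3$ of $f$ everywhere, by Hoeffding's inequality and a union bound. Thus $\mathbb E_{X'}\bar f>\mathbb E_U\bar f$ for every such $X'$.

Choose $X'$ by taking mass $\epsilon$ from the largest values of $\bar f$ under $X$ and moving it to a minimizer of $\bar f$ on $\Omega$. Every threshold of $\bar f$ has a circuit of size $O(Sk/\nu^2)$. For $v\ge\min_\Omega\bar f$, it follows that

$$\Pr_{X'}[\bar f>v]=\big(\Pr_X[\bar f>v]-\epsilon\big)_+\le\Pr_U[\bar f>v].$$

Integrating over $v$ gives $\mathbb E_{X'}\bar f\le\mathbb E_U\bar f$, a contradiction. ■

### 3.5 Round Bounds

**Theorem 1 (Pseudorandom rewiring).** *There is an absolute constant $d_0$ for which the following holds under Assumption 1. Fix $\delta>0$ and $A\ge1$. For all sufficiently large $p$, there is a random permutation $\sigma$ of $[p]$ such that:*

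*(i) $\sigma$ is $(p^A,p^{-A})$-indistinguishable from a uniform permutation;*

*(ii) the relabeled graph $\sigma(H_p)$ can always be reached from $H_p$ in at most $\delta\log p$ rounds, with degree bound $d_0$.*

*Under Assumption 2, the number of rounds can be reduced to $\log^{0.87}p$.*

*Proof:* The number of levels $J$ will be chosen below. Set

$$\ell_J=\lfloor0.6\log p\rfloor,\qquad w_j=\lfloor3\ell_j/8\rfloor,\qquad \ell_{j-1}=\ell_j-w_j,\qquad N_j=2^{\ell_j}.$$

Then

$$(5/8)^J\ell_J\le\ell_0\le(5/8)^J\ell_J+3.\tag{2}$$

Let $\nu=p^{-A-2}$ and $S_j=p^{B(J-j+1)}$, where $B$ is a sufficiently large constant depending on $A$. Suppose for now that

$$\ell_0\ge C_0\log g,\qquad\text{and noisy 3XOR is $S_0$-hard at }3N_1,\dots,3N_J.\tag{3}$$

Together with (2), this gives $(8/5)^J\le g$.

**The distribution.** We define packet laws $\mathcal D_j$ of order $\ell_j$ that are $(S_j,\nu)$-indistinguishable from uniform.

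> **Algorithm 1: Drawing a packet from $\mathcal D_j$**
>
> 1. If $j=0$, return a uniform packet.
> 2. Draw $3\cdot2^{w_j-1}$ independent packets from $\mathcal D_{j-1}$. Use their $3g2^{w_j}$ permutations as the blocks of the $\phi_{c,a}$.
> 3. Draw a fresh $F$ from Lemma 2, and compute $F(\phi)$. Denote its law by $X_j$.
> 4. Let $\mathcal D_j$ be the law obtained from $X_j$ by Lemma 3. Using an optimal coupling, change the packet so that it has law $\mathcal D_j$, and return it.

To justify step 4, consider tests of size $CS_jp/\nu^2$. Replacing the input packets by uniform ones changes their acceptance probabilities by at most $p\nu$, by induction and a hybrid argument. Lemma 2(b) contributes a further $1/g$. The choice of $B$ covers the circuit sizes in both comparisons.

A packet has a description of at most $p$ bits, so Lemma 3 applies with $\epsilon=2/g$. In particular, step 4 changes the packet with probability at most $2/g$.

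Next we pass from packets to one permutation of $[p]$. Let $p'$ be the largest multiple of $2gN_J$ not exceeding $p$. Let $\mathcal B$ be the group of $N_J$-block permutations of $[p']$, extended by the identity.

For a permutation $\pi$ of $[p]$, sort the pairs $(i,\pi(i))$ by their source and destination blocks, as in Step 4 of Lemma 2. This gives $\pi^0\in\mathcal B\pi\mathcal B$ with at most

$$(p/N_J)^2+2(p-p')=O(p^{0.8})$$

$1$-breaks. Thus $\pi^0$ is cheap.

Draw $\pi$ uniformly. Fill the blocks of $\alpha,\beta\in\mathcal B$ with independent packets from $\mathcal D_J$, and set

$$\sigma=\alpha\pi^0\beta.$$

If the packets were uniform, $\sigma$ would be uniform within the double coset of $\pi$, and hence uniform overall. There are at most $p$ packets, so $\sigma$ is $(p^A,p\nu)$-indistinguishable from uniform.

**The rounds.** Store a packet of level $j$ as $2g$ blocks of a held map. It occupies $2gN_j$ vertices, and its inputs occupy $3/2$ times as many. Divide the top-level packets into batches whose level-zero inputs fit within $[p]$. Since $(3/2)^JgN_J=o(p)$, we need only $O((3/2)^J)$ batches. Process them one after another.

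The level-zero map of a batch takes $O(\ell_0)$ rounds by Lemma 1(b).

Consider a later level, with $N=N_j$. Charge each packet its value of $D$, plus $2gN$ if step 4 changes it. The charges at this level are independent, are bounded by $16gN$, and have mean at most $32N$. There are at most $p/(gN)$ of them.

By Hoeffding's inequality, their sum is at most $33p/g$ except with probability $\exp(-\Omega(p/(g^3N)))$. With probability at least $1-\exp(-p^{0.3})$, this bound holds at every level of every batch. If it fails, redefine $\sigma$ to be the identity. Property (i) still holds.

Assume that the bounds hold. Suppose the level has $k$ packets, and put $M=kgN$. Divide $[M]$ into segments of length $N$, one per layer, with the layers of each packet consecutive. Combine the maps in (1), segment by segment, into permutations $\boldsymbol\phi_a$, $\boldsymbol\rho_a$ and $\mathbf K_a$ of $[M]$. Each can be built in $O(\log g)$ rounds:

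- The map $\boldsymbol\phi_a$ is obtained by moving whole blocks of the map held at the previous level. This is a conjugation by a cheap map.
- The map $\boldsymbol\rho_a$ has at most $33p/g$ $1$-breaks.
- The map $\mathbf K_a$ repeats the same permutation across each packet's $g$ consecutive segments. It has at most $M/g$ $N$-breaks.

Compose these maps as in (1), for $a=2,3$, and move the second result to $[2M]\setminus[M]$. The resulting map differs from the desired packets in at most $33p/g$ values. Correct those values, and discard the previous level. The whole level takes $O(\log g)$ rounds.

At the end of a batch, move its blocks to their places in $\alpha$ or $\beta$. After the last batch, build $\pi^0$ and compose to obtain $\sigma$.

For every edge $\{i,j\}$ of $H_p$, the network now contains the walk $\sigma(i),i,j,\sigma(j)$. Two more rounds produce $\sigma(H_p)$ and delete everything else.

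Only an absolute number of maps is held at any moment. The degree bound $d_0$ is therefore independent of $J$, $A$ and $\delta$. By (2), the total number of rounds is

$$O\big((3/2)^J(\ell_0+J\log g)\big)=O\big((15/16)^J\log p+(3/2)^JJ\log g\big).\tag{4}$$

**The choice of $J$.** Under Assumption 1, choose a constant $J\geq1$ for which the first term of (4) is at most $(\delta/2)\log p$. The second term is $o(\log p)$. Moreover, $N_0$ is at least a fixed positive power of $p$ and $S_0$ is polynomial, so (3) holds.

Under Assumption 2, choose the largest $J$ for which $\ell_0\ge\max(C_0,2/\gamma)\log g$. Then $J$ and $\ell_0$ are $O_\gamma(\log g)$, and

$$S_0=2^{O_A(g\log g)}\le2^{g^2}\le2^{N_0^\gamma}.$$

Thus (3) holds again. Since $\log(3/2)/\log(8/5)<0.863$, the left side of (4) is $O_\gamma(g^{0.863}\log^2g)$. This is at most $\log^{0.87}p$ for large $p$. ■

Lemma 3 is nonconstructive, so we do not claim that $\sigma$ can be sampled efficiently. The application below needs only its existence.

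## 4 Graphical Model Selection

### 4.1 Problem Formulation

After seeing $x_1,\dots,x_t$, an online estimator returns a graph $\widehat G_t$ of maximum degree at most $d$. Its error is $|\widehat G_t\triangle G_t|$. Constants in this section may depend on $d$ and $\lambda$.

A static method gives a baseline. Klivans and Meka [4] recover a fixed graph in polynomial time from $O(\log p)$ observations, with failure probability at most $1/p$. Apply their method to the most recent $O(\log p)$ observations. Each change spoils $O(\log p)$ windows, so the expected total error is

$$O\big(pV_T\log p+p\log p+T\big).\tag{5}$$

We first show that unlimited computation removes the factor $\log p$ from the variation term. We then show, under Assumption 1, that no polynomial-time method can replace this factor by a constant.

### 4.2 Error Bounds with Unlimited Computation

**Lemma 4 (Separation).** *For graphs $G,Q$ of maximum degree at most $d$,*

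$$\sum_x\sqrt{\mathbb P_G(x)\mathbb P_Q(x)}\le e^{-\kappa|G\triangle Q|},\qquad \kappa=\frac{\lambda^2}{8d(2d+1)\cosh^4(d\lambda)}.$$

*Proof:* Interpolate linearly between the two sets of couplings. Let $\Delta_{ij}$ be their difference, and let $\Lambda(s)$ be the natural logarithm of the partition function at $s\in[0,1]$. Then

$$\Lambda''(s)=\operatorname{Var}_s\Big(\sum_{i<j}\Delta_{ij}x_ix_j\Big).$$

Along this segment, each spin has conditional variance at least $v=\cosh^{-2}(d\lambda)$ given all the others.

At least $|G\triangle Q|/d$ vertices meet $G\triangle Q$. Among them, choose a set $I$ that is independent in $G\cup Q$ and has size at least $|G\triangle Q|/(d(2d+1))$. Conditioning on the spins outside $I$ gives

$$\Lambda''(s)\ge v\sum_{i\in I}\mathbb E_s\Big(\sum_j\Delta_{ij}x_j\Big)^2\ge v^2\lambda^2|I|.$$

For the second inequality, choose $j$ with $|\Delta_{ij}|=\lambda$ and condition on every spin except $x_j$.

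The sum in the lemma equals $\exp\big(\Lambda(1/2)-(\Lambda(0)+\Lambda(1))/2\big)$, which is at most $\exp(-\min_s\Lambda''(s)/8)$. ■

The estimator combines a tempered posterior, as in Zhang [21], with a prior over changing hypotheses, as in Herbster and Warmuth [22].

> **Algorithm 2: Tracking with a tempered posterior**
>
> **Prior $\mu$:** Draw $Q_0$ uniformly among graphs of maximum degree at most $d$. At each time, perform $r\ge0$ rounds with probability $2^{-r-1}$. In each round, choose a successor graph uniformly.
>
> **At time $t$:** Draw a trajectory from
> $$\mu_t(\mathbf Q)\propto\mu(\mathbf Q)\prod_{s\le t}\mathbb P_{Q_s}(x_s)^{1/2},$$
> and return its current graph $Q_t$.

**Theorem 2 (Error against time-varying networks).** *For every trajectory, Algorithm 2 satisfies*

$$\sum_{t=1}^T\mathbb E|\widehat G_t\triangle G_t|\le\frac1\kappa\big(2d^2pV_T+dp\ln p+T\big).$$

*Proof:* Restrict all trajectories to times at most $T$, and put $\mu_0=\mu$. Define

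$$h_t(\mathbf Q)=\sqrt{\frac{\mathbb P_{Q_t}(x_t)}{\mathbb P_{G_t}(x_t)}},\qquad z_t=\mathbb E_{\mu_{t-1}}h_t,\qquad E_t(\mathbf Q)=|Q_t\triangle G_t|.$$

Since $\mu_t=\mu_{t-1}h_t/z_t$, Jensen's inequality gives

$$\kappa\,\mathbb E_{\mu_t}E_t\le\ln\mathbb E_{\mu_{t-1}}\big[h_te^{\kappa E_t}\big]-\ln z_t.$$

Given the past, the first term on the right has nonpositive expectation, by Lemma 4 and another use of Jensen's inequality.

Also, $\prod_tz_t=\mathbb E_\mu\prod_th_t\ge\mu(G_0,\dots,G_T)$. The expected total error is therefore at most $\kappa^{-1}\ln(1/\mu(G_0,\dots,G_T))$.

There are at most $p^{dp}$ initial graphs and at most $2^{d^2p}$ choices per round. Hence

$$\mu(G_0,\dots,G_T)\ge p^{-dp}\,2^{-T-V_T-d^2pV_T},$$

which proves the bound. ■

At speed $1/L$, the average error is thus $O(p/L+1)$ once $T\ge L\log p$. The estimator knows neither the initial graph nor the times of change, and the bound allows arbitrary bursts.

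### 4.3 Error Bounds in Polynomial Time

We need one further published result. For fixed $\lambda>0$, the ferromagnetic law $\mathbb P_G$ on any graph can be sampled within total variation distance $\eta$ in time polynomial in $p$ and $1/\eta$. This is due to Randall and Wilson [23], building on Jerrum and Sinclair [24].

**Theorem 3 (Hardness of tracking).** *Suppose Assumption 1 holds. Fix $d\ge d_0$, $\lambda>0$, $L\ge1$, $A\ge1$ and $\varepsilon\in(0,1)$. For all sufficiently large $p$, there is a random trajectory such that:*

*(i) $G_0=H_p$, every $G_t$ is isomorphic to the connected graph $H_p$, and the speed is always at most $1/L$. The rounds occur in bursts at fixed, known times.*

*(ii) For every $t\ge\log p$, every estimator $\widehat G_t$ computed by a circuit of size $p^A$ satisfies*

$$\Pr\big[\,|\widehat G_t\cap G_t|\ge\varepsilon p\,\big]\le p^{-A}.$$

*This remains true if the estimator is given all the graphs that preceded the latest burst. Under Assumption 2, the result holds with $L=\log^{1/8}p$.*

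*Proof:* Let $m=\lfloor\varepsilon\log p/(4d)\rfloor$. Apply Theorem 1 with a sufficiently large constant $A'$ in place of $A$, and with at most $m/L$ rounds. For constant $L$, take $\delta=\varepsilon/(8dL)$. Under Assumption 2, use $\log^{0.87}p\cdot\log^{1/8}p=o(\log p)$.

Draw independent copies $\sigma_1,\sigma_2,\dots$ of the resulting permutation. Let $\Pi_0$ be the identity and $\Pi_k=\Pi_{k-1}\sigma_k$. Define

$$G_t=\Pi_k(H_p)\qquad\text{for }km\le t<(k+1)m.$$

A relabeled round is still a round. Each change therefore takes at most $m/L$ rounds, which proves (i).

Fix $t\ge\log p$, lying in period $k\ge1$. Condition on all earlier periods and on the estimator's randomness. The estimator is now a fixed function of at most $m$ observations. It has at most $2^{mp}$ possible outputs.

Consider the following test on a permutation $\sigma$. It forms $G=\Pi_{k-1}\sigma(H_p)$ and samples the observations of the current period, with total variation error at most $p^{-A}/4$ altogether. It runs the estimator, and accepts if the output shares at least $\varepsilon p$ edges with $G$. The size of this test is bounded by a polynomial that does not depend on $A'$.

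Suppose that $\sigma$ is uniform, and fix one possible output $Q$. Split the edges of $H_p$ into at most $2d$ matchings. If $|Q\cap G|\ge\varepsilon p$, some $r=\lceil\varepsilon p/(2d)\rceil$ edges of one matching are all sent into $Q$. For a specified set of $r$ disjoint edges, this has probability at most

$$(dp)^r\frac{(p-2r)!}{p!}\le\Big(\frac{e^2d}{p}\Big)^r.$$

Here we used $p!/(p-j)!\ge(p/e)^j$. A union bound over outputs, matchings and subsets shows that the test accepts with probability at most

$$2^{mp}\cdot2d\cdot2^p\Big(\frac{e^2d}{p}\Big)^r\le2^{-\varepsilon p\log p/(4d)+O(p)}\le2^{-p}.$$

Choose $A'\ge A+1$ so that the test has size at most $p^{A'}$. By Theorem 1, its acceptance probability on $\sigma_k$ is at most $2^{-p}+p^{-A'}$. Replacing the approximate samples by exact ones adds at most $p^{-A}/4$. The sum is at most $p^{-A}$ for large $p$. Averaging over the conditioning proves (ii). ■

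Over a polynomial horizon, Theorem 3 applies to every randomized polynomial-time online method. It makes no restriction on the loss function, regularizer or Bregman divergence, and the method may store all its observations. On the same trajectories, Algorithm 2 recovers all but an $O(1/L)$ fraction of the edges on average.

## 5 Conclusions and Future Work

A bounded-degree Ising network that changes by triadic closure can be tracked statistically at a small constant average speed, independent of its size. If noisy 3XOR is hard and the degree bound is a large enough constant, no polynomial-time method has such a guarantee at any constant speed. The reason is that a burst of too few rounds to randomize the network can still make it appear completely new to an efficient observer.

Three questions remain. First, the hard trajectories complete each burst between two observations. Our proof does not cover evenly spaced rounds, where the intermediate graphs would also generate data.

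Second, the exact speed limit for efficient methods is open. By (5), the long-run fraction of errors vanishes when $L/\log p\to\infty$. Under Assumption 2, Theorem 3 rules out $L\le\log^{1/8}p$. A better exchange than three permutations for two would narrow this gap.

Finally, the constant $d_0$ is large and the rewiring is carefully designed. It would be useful to know whether the same barrier appears when individuals choose their introductions independently at random.
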